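# CONJUGACY CLASSES OF NEWTON FLOWS AND NEWTON MAPS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

We classify the flows along the central paths of compact polytopes, degenerate ones included. Two such flows are topologically conjugate if and only if they are bi-Lipschitz conjugate, if and only if the polytopes are combinatorially equivalent. For irredundant descriptions, they are $C^1$ conjugate if and only if the normal fans are linearly equivalent. We also show that the Newton map with step $h\neq0$ of a polytope with $m$ inequalities is topologically conjugate to a time map of the flow when $-\sqrt{2/m}<h<1/\sqrt m$. For $m\ge129$ the upper limit can be raised to $\sqrt{2/(m-1)}$, and the resulting interval cannot be widened at either end.

*Keywords:* Linear programming; central path; Newton vector field; conjugacy; normal fan; discretization.

## 1. Introduction

The central paths of a polytope are the orbits of $-N$, where $N$ is the Newton vector field of the logarithmic barrier. Dedieu and Shub [2005] extended $N$ to the closed polytope and found one singular point in each open face. Under a genericity hypothesis they showed that the extension is Morse–Smale. Their picture suggests a question which seems not to have been asked: *when are two Newton systems, continuous or discrete, conjugate?* The discrete systems are the Newton maps $T_h=\mathrm{id}-hN$. For $h<0$ this is the damped Newton method for the analytic center. For $h>0$ it is a forward Newton step along the central path through the current point.

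In Theorem 4.1 we give a normal form. After a bi-Lipschitz change of variables, the flow of any $n$-dimensional polytope consists of $n$ uncoupled logistic equations on each simplex of the barycentric subdivision. So at the Lipschitz level the flow records exactly the face lattice. In Theorem 5.1 we show that, for irredundant descriptions, at the $C^1$ level it records exactly the normal fan up to linear maps. The Lipschitz constants depend on the data, and the metric geometry of the paths can be very complicated [Allamigeon *et al.*, 2018].

In Theorem 6.1 we prove that, for $0<h<1$, the map $T_h$ is topologically conjugate to a time map of the flow as soon as it sends the polytope injectively into itself. The conjugacy is explicit. There is a similar statement for negative steps with $|h|<\min(1,2/\sqrt m)$. Theorem 7.1 gives the steps that work for all polytopes with $m$ inequalities: $-\sqrt{2/m}<h<0$, $0<h<1/\sqrt m$, and, when $m\ge129$, $0<h<\sqrt{2/(m-1)}$. Examples in Sec. 8 show that the first bound (for $m\ge6$) and the last bound are sharp. We do not determine the best positive bound for $m<129$, and we leave the endpoints aside.

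The linearization of the flow on the interior is due to Bayer and Lagarias [1989]. The limits of central paths are studied in [Megiddo & Shub, 1989; Adler & Monteiro, 1991]. The closest results on conjugacy are structural stability [Palis & Smale, 1970] and its versions for discretizations [Garay, 1994; Li, 1999]. These concern smooth fields and sufficiently small perturbations or steps. Here the polytope may be degenerate, and the admissible steps depend on $m$ alone.

Two ideas are borrowed. Cutting a fan into flag cones and closing them up to simplices is used for toric varieties in [Franz, 2010; Roth, 2025], and a related construction for Hilbert geometries appears in [Vernicos, 2015]. The conjugacy in Sec. 6 is obtained by the method of Shub [1969] and Franks [1970] for maps at bounded distance from a linear one.

## 2. The Newton Flow and the Newton Maps

A *polytope* is a compact set with nonempty interior
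$$P=\{x\in\mathbb R^n: s_i(x)=\langle a_i,x\rangle-b_i\ge0,\ 1\le i\le m\},\qquad n\ge1,$$
together with its description. We assume that no $s_i$ is identically zero. The description is *irredundant* if the inequalities define $m$ distinct facets. We write $A$ for the matrix with rows $a_i^T$, and $C$ for positive constants depending on the data. On $\operatorname{Int}P$ let
$$f=\sum_i\ln s_i,\qquad g=\operatorname{grad}f=\sum_i\frac{a_i}{s_i},\qquad H=-Dg=\sum_i\frac{a_ia_i^T}{s_i^2},\qquad N=H^{-1}g .$$
The map $g$ is an analytic diffeomorphism onto $\mathbb R^n$ [Dedieu & Shub, 2005, Lemma 2.1]. The analytic center $c_P=g^{-1}(0)$ is the unique maximum point of $f$.

Faces are nonempty, and $P$ is one of them. For a face $F$, let $F^\circ$ be its relative interior, $V_F$ the parallel vector space and $\pi_F$ the orthogonal projection onto $V_F$. Let $I(F)$ be the set of $i$ with $s_i=0$ on $F$, and $J(F)$ its complement. The cone $\sigma_F$ generated by the $a_i$, $i\in I(F)$, spans $V_F^\perp$. These cones form the *normal fan*.

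With the inequalities indexed by $J(F)$, the face $F$ is a polytope in its affine hull. It has its own $f_F,g_F,N_F,c_F$, and
$$\pi_Fg(x)\to g_F(\bar x)\quad\text{when }x\to\bar x\in F^\circ. \tag{2.1}$$

**Definition 2.1.** The *Newton flow* and the *Newton map* of step $h$ are given on each $F^\circ$ by
$$\varphi^t(x)=g_F^{-1}(e^tg_F(x)),\qquad T_h(x)=x-hN_F(x).$$

Thus $\varphi^t$ is the flow of $-N_F$ on $F^\circ$. For $x\in\operatorname{Int}P$ put
$$p_i=\langle a_i,N\rangle/s_i,\qquad q_i=2p_i-1,\qquad e=(1,\dots,1),$$
and let $L_x\subset\mathbb R^m$ be the image of $v\mapsto(\langle a_i,v\rangle/s_i)_i$. The equation $HN=g$ says that $p$ is the orthogonal projection of $e$ onto $L_x$. Hence
$$\sum_i(1-p_i)\frac{a_i}{s_i}=0,\qquad \sum_i p_i=|p|^2,\qquad |q|^2=m,\qquad e-q\perp L_x. \tag{2.2}$$
From the definition of $p$, and by differentiating $HN=g$, we get
$$s_i\circ T_h=(1-hp_i)s_i,\qquad H\,DN=\sum_iq_i\frac{a_ia_i^T}{s_i^2}. \tag{2.3}$$

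## 3. Estimates Near the Faces

We use the following theorem of Stewart [1989] and Todd [1990]: *if $A$ has rank $n$, then $(A^TWA)^{-1}A^TW$ is bounded as $W$ ranges over all positive definite diagonal matrices.* In particular the vectors
$$\beta_i=H^{-1}a_i/s_i^2$$
are bounded on $\operatorname{Int}P$. They satisfy $\sum_i a_i\beta_i^T=\mathrm{Id}$.

The gradient of $(1/s_i)\circ g^{-1}$ is $\beta_i$, so this function is Lipschitz on $\mathbb R^n$. The matrix $H^{-1}$ is bounded because the $s_i$ are, so $g^{-1}$ is Lipschitz too.

The next lemma contains the continuous extension theorem of Dedieu and Shub, in the more precise form that we need.

**Lemma 3.1.** *Let $x\in\operatorname{Int}P$ tend to $\bar x\in F^\circ$.*

(a) *The matrix $H^{-1}$ converges, and $\sum_{j\in J(F)}a_j\beta_j^T$ converges to a projection $\Theta$.*

(b) *$N(x)\to N_F(\bar x)$, and $1-p_i=O(s_i)$ for $i\in I(F)$.*

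*Proof.* Write $I=I(F)$, $J=J(F)$ and $H_J=\sum_{J}a_ja_j^T/s_j(\bar x)^2$. Let $K$ be a limit point of $H^{-1}$. For $i\in I$ we have $H^{-1}a_i=s_i^2\beta_i\to0$, so $K$ vanishes on $V_F^\perp$. For $v\in V_F$ we have $Hv\to H_Jv$, so $KH_Jv=v$.

Since $H_J$ is positive definite on $V_F$, we have $\mathbb R^n=V_F^\perp\oplus H_JV_F$. Hence $K$ is unique, and $\Theta=H_JK$ is the projection onto the second summand. This proves (a).

A direct computation gives
$$N(x)=x-\bar x+H^{-1}r(x),\qquad r(x)=\sum_{j\in J}\frac{s_j(\bar x)}{s_j(x)^2}\,a_j.$$
By the definition of $N_F$ we have $r(\bar x)\in H_JN_F(\bar x)+V_F^\perp$. So $N(x)\to Kr(\bar x)=N_F(\bar x)$. For $i\in I$ the same formula gives $p_i=1+s_i\langle\beta_i,r(x)\rangle$. ■

A map on $P$ which at every point is the limit of its interior values is continuous. Therefore $T_h$ is continuous on $P$. The functions $p_i$ and $(1-p_i)^2/s_i$ extend continuously to $P$, with values $1$ and $0$ where $s_i=0$. The first identity in (2.3) holds on all of $P$.

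**Lemma 3.2.** *Let $x_k\in\operatorname{Int}P$. Suppose that $s_i(x_k)\to0$ for $i\in I(F)$, that $\liminf s_j(x_k)>0$ for $j\in J(F)$, and that $\pi_Fg(x_k)\to y$. Then $x_k\to g_F^{-1}(y)$.*

*Proof.* Every limit point lies in $F^\circ$, and $g_F$ takes the value $y$ there by (2.1). ■

**Corollary 3.1.** *The flow $\varphi$ is continuous on $\mathbb R\times P$. The action of $\mathbb R^n$ defined on each $F^\circ$ by*
$$\eta\cdot x=g_F^{-1}(g_F(x)+\pi_F\eta)$$
*is continuous on $\mathbb R^n\times P$, and $|\eta\cdot x-x|\le C|\eta|$.*

*Proof.* In the interior, the derivative of $\ln s_i$ along the flow is $-p_i$, which is bounded. Acting by $\eta$ changes $1/s_i$ by at most $C|\eta|$. In both cases Lemma 3.2 shows that the boundary values are the limits of the interior values. The inequality holds because $g^{-1}$ is Lipschitz. ■

## 4. The Newton Flow is a System of Logistic Equations

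A *flag* is a chain of faces $P=F_0\supset F_1\supset\dots\supset F_n$ with $\operatorname{codim}F_k=k$. Writing $c_k=c_{F_k}$, we attach to it the simplex
$$\Delta=\Big\{c_0+\sum_{k=1}^nu_k(c_k-c_{k-1}):\ 1\ge u_1\ge\dots\ge u_n\ge0\Big\}.$$
These simplices form a barycentric subdivision of $P$. Each $u_k$ is a well defined piecewise affine function on $P$: its value at $c_F$ is $1$ if $\operatorname{codim}F\ge k$ and $0$ otherwise. A point of $\Delta$ belongs to $F_d^\circ$, where $d$ is the number of its coordinates equal to $1$.

**Definition 4.1.** The *logistic flow* $\psi^t$ on $P$ is given in each $\Delta$ by
$$\dot u_k=u_k(1-u_k),\qquad 1\le k\le n.$$

These equations preserve all faces of $\Delta$, so the definitions on different simplices agree.

The vector $v_F=\sum_{i\in I(F)}a_i$ lies in the relative interior of $\sigma_F$. Therefore the cones $\Gamma$ generated by $v_{F_1},\dots,v_{F_n}$, one for each flag, form a barycentric subdivision of the normal fan. For $y=\sum\lambda_kv_{F_k}\in\Gamma$ put
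$$\mu_k=\lambda_k+\dots+\lambda_n,\qquad \mu_{n+1}=0.$$
Let $k(i)$ be the least $k$ with $i\in I(F_k)$, or $n+1$ if there is none. Then $y=\sum_i\mu_{k(i)}a_i$.

**Lemma 4.1.** *If $g(x)=y\in\Gamma$, then for every $i$*
$$C^{-1}(1+\mu_{k(i)})\le 1/s_i(x)\le C(1+\mu_{k(i)}).$$

*Proof.* Take the inner product of $\sum a_i/s_i(x)=\sum\mu_{k(i)}a_i$ with $z-x$, where $z\in P$. This gives
$$\sum_i\frac{s_i(z)}{s_i(x)}+\sum_i\mu_{k(i)}s_i(x)=m+\sum_i\mu_{k(i)}s_i(z),$$
and all terms are nonnegative. Choose $z=c_{k-1}$, with $1\le k\le n+1$. Then $s_i(z)>0$ exactly when $k(i)\ge k$, so the right side is at most $m+C\mu_k$. This gives the upper bound for the indices with $k(i)=k$.

The choice $k=n+1$ also gives $\mu_{k(i)}s_i(x)\le m$ for all $i$. Together with $s_i\le C$, this is the lower bound. ■

**Theorem 4.1.** *For every polytope there is a bi-Lipschitz homeomorphism $\Xi:P\to P$ which preserves each face and satisfies $\Xi\circ\varphi^t=\psi^t\circ\Xi$.*

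*Proof.* When $g(x)\in\Gamma$, let $\Xi(x)$ be the point of the corresponding simplex $\Delta$ with coordinates
$$u_k=\frac{\mu_k}{1+\mu_k}.$$
We have $\lambda_k=0$ exactly when $u_k=u_{k+1}$, where $u_{n+1}=0$. So these maps fit together to a locally bi-Lipschitz homeomorphism of $\operatorname{Int}P$. The flow $\varphi^t$ multiplies each $\mu_k$ by $e^t$, so $\Xi$ conjugates it to $\psi^t$.

On $\Gamma$ write $\mu_k=\langle\ell_k,y\rangle$. The vector $\ell_k$ is orthogonal to $v_{F_1},\dots,v_{F_{k-1}}$, which form a basis of $V_{F_{k-1}}^\perp$. Thus $\langle\ell_k,a_i\rangle=0$ when $k(i)<k$, and
$$\operatorname{grad}(u_k\circ\Xi)=-\frac{H\ell_k}{(1+\mu_k)^2}=-\sum_{k(i)\ge k}\frac{\langle\ell_k,a_i\rangle}{s_i^2(1+\mu_k)^2}\,a_i .$$
This is bounded by Lemma 4.1, since $\mu_{k(i)}\le\mu_k$ in the sum. Hence $D\Xi$ is bounded.

Choose indices $i_1,\dots,i_n$ with $k(i_k)=k$. The vectors $a_{i_k}$ are independent, because $a_{i_k}\in V_{F_k}^\perp\setminus V_{F_{k-1}}^\perp$. So
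$$\det H\ge\det(a_{i_1},\dots,a_{i_n})^2\prod_ks_{i_k}^{-2}\ge C^{-1}\prod_k(1+\mu_k)^2 .$$
On $g^{-1}(\Gamma)$, the Jacobian of $\Xi$ is a nonzero constant times $\det H/\prod_k(1+\mu_k)^2$. It is therefore bounded away from zero, and $(D\Xi)^{-1}$ is bounded.

Since $\operatorname{Int}P$ is convex, $\Xi$ and $\Xi^{-1}$ are Lipschitz. They extend to $P$, and the conjugacy equation extends by continuity. Finally, Lemma 4.1 says that $s_i(x)$ is comparable to $1-u_{k(i)}(\Xi(x))$. Passing to the limit, we see that $\Xi$ preserves each $F^\circ$. ■

The only stationary point of either flow in $F^\circ$ is $c_F$, so $\Xi(c_F)=c_F$. The normal form now displays three known facts:

- Every forward orbit of $\varphi$ converges to some $c_F$.
- The set of points whose backward orbit tends to $c_F$ is $F^\circ$.
- An interior point $x$ flows to $c_F$ exactly when $g(x)$ lies in the relative interior of $\sigma_F$.

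**Corollary 4.1.** *For two polytopes $P,P'$ the following are equivalent.*

(i) *Their face lattices are isomorphic.*

(ii) *Their Newton flows are conjugate by a bi-Lipschitz homeomorphism.*

(iii) *Some homeomorphism $P\to P'$ carries oriented orbits onto oriented orbits.*

*Proof.* An isomorphism of face lattices induces a simplicial isomorphism of the barycentric subdivisions. This map is bi-Lipschitz and preserves the $u_k$, so it conjugates the logistic flows. Thus (i) implies (ii), which implies (iii).

A homeomorphism as in (iii) preserves stationary points and backward limits. It therefore carries open faces to open faces, and it respects inclusions between their closures. This gives (i). ■

## 5. Differentiable Conjugacies

Combinatorially equivalent simple polytopes are diffeomorphic [Wiemeler, 2013]. Their Newton flows carry a finer invariant. Primes will denote the objects attached to a second polytope $P'\subset\mathbb R^n$.

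**Theorem 5.1.** (a) *Suppose that a homeomorphism $\Psi:P\to P'$ conjugates the Newton flows and is differentiable at $c_P$. Then $\Psi=g'^{-1}\circ M\circ g$ on $\operatorname{Int}P$, where $M$ is a linear isomorphism carrying the normal fan of $P$ to that of $P'$.*

(b) *Suppose that both descriptions are irredundant, and let $M$ be such an isomorphism. Then $g'^{-1}\circ M\circ g$ extends to a conjugacy $P\to P'$ which, together with its inverse, is $C^1$ up to the boundary. If $P$ is simple, both are analytic up to the boundary.*

*Proof.* (a) The homeomorphism $M=g'\circ\Psi\circ g^{-1}$ of $\mathbb R^n$ satisfies $M(e^ty)=e^tM(y)$ and is differentiable at $0$. Letting $t\to-\infty$ gives $M(y)=DM(0)y$. The cones of the fan are characterized by the forward limits of orbits, so $M$ maps cones onto cones.

(b) Replacing $P$ by $(M^T)^{-1}P$, we may assume $M=\mathrm{Id}$. Renumbering the inequalities of $P'$ and multiplying them by positive constants does not change $g'$. So we may assume $a_i'=a_i$. Corresponding faces $F,F'$ then have the same index sets, and the cones $\Gamma$ are the same for both polytopes.

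Write $x'=\Psi(x)=g'^{-1}(g(x))$, and evaluate primed quantities at $x'$. By Lemma 4.1, $s_i'$ is comparable to $s_i$. By Lemma 3.2, $\Psi$ extends continuously, with value $g_{F'}'^{-1}\circ g_F$ on $F^\circ$. This extension is a conjugacy.

Let $x\to\bar x\in F^\circ$. Translate the polytopes so that $\bar x=\Psi(\bar x)=0$. Then $b_i=b_i'=0$ for $i\in I=I(F)$. Let $W$ be the diagonal matrix with entries $W_i=1/(s_is_i')$. The equation $g(x)=g'(x')$ reads
$$A^TW\big(A(x'-x)-(b'-b)\big)=0.$$
Hence, for $i\in I$,
$$\frac1{s_i}-\frac1{s_i'}=W_i\langle a_i,x'-x\rangle=\Big\langle (A^TWA)^{-1}W_ia_i,\ \sum_{j\in J(F)}W_j(b_j'-b_j)a_j\Big\rangle .$$
The right side is bounded by the Stewart–Todd theorem. So $s_i'/s_i\to1$ for $i\in I$. Now
$$D\Psi=H'^{-1}H=\mathrm{Id}+\sum_i\Big(\frac{s_i'^2}{s_i^2}-1\Big)\beta_i'a_i^T .$$
The terms with $i\in I$ tend to zero, and the others converge by Lemma 3.1(a). Thus $D\Psi$ extends continuously to $P$. The same argument applies to $\Psi^{-1}$.

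If $P$ is simple, the $a_i$, $i\in I$, form a basis of $V_F^\perp$. Let $(d_i)$ be the dual basis of $V_F^\perp$. Then $\langle d_i,g\rangle=1/s_i+\alpha_i$ with $\alpha_i$ analytic near $\bar x$. The map
$$\chi=\big((1/\langle d_i,g\rangle)_{i\in I},\ \pi_Fg\big)=\big((s_i/(1+s_i\alpha_i))_{i\in I},\ \pi_Fg\big)$$
is analytic near $\bar x$. Its derivative there, $v\mapsto((\langle a_i,v\rangle)_{i\in I},-\pi_FH_Jv)$, is invertible. The same holds for $\chi'$, and $\Psi=\chi'^{-1}\circ\chi$ near $\bar x$. ■

## 6. An Injective Newton Map is Conjugate to the Flow

We fix $h$ with $0<|h|<1$ and write $T=T_h$. We first compute the derivative of $T$ in the coordinates $g$ near the fixed points.

**Lemma 6.1.** *Suppose that $T$ maps $\operatorname{Int}P$ into itself. As $x\in\operatorname{Int}P$ tends to the center $c_G$ of a face, the derivative of $g\circ T\circ g^{-1}$ at $g(x)$ tends to*
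$$\frac1{1-h}(\mathrm{Id}-\Theta)+(1+h)\Theta,$$
*where $\Theta$ is the projection of Lemma 3.1 at $c_G$.*

*Proof.* By (2.3) this derivative is
$$H(Tx)\,DT(x)\,H(x)^{-1}=\Big(\sum_i(1-hp_i)^{-2}a_i\beta_i^T\Big)\Big(\sum_i(1-hq_i)a_i\beta_i^T\Big).$$
Here $p_i\to1$ for $i\in I(G)$, and $p_j\to0$ for $j\in J(G)$. The $\beta_i$ are bounded. The sums of $a_i\beta_i^T$ over $I(G)$ and over $J(G)$ tend to $\mathrm{Id}-\Theta$ and $\Theta$. So the two factors tend to $(1-h)^{-2}(\mathrm{Id}-\Theta)+\Theta$ and $(1-h)(\mathrm{Id}-\Theta)+(1+h)\Theta$. ■

In a suitable norm the limit is an expansion when $h>0$ and a contraction when $h<0$. This holds even at the saddles of $T$.

**Theorem 6.1.** *Let $0<|h|<1$, and suppose that $T_h$ maps $P$ injectively into itself. If $h<0$, suppose also that $|h|\sqrt m<2$. Then there is a homeomorphism $\Phi$ of $P$, preserving each face, such that*
$$\Phi\circ T_h=\varphi^\tau\circ\Phi,\qquad\tau=-\ln(1-h).$$
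*For $h>0$ it is given on $\operatorname{Int}P$ by*
$$g(\Phi(x))=\lim_{k\to\infty}(1-h)^kg(T_h^kx).$$

*Proof.* **Step 1: $T$ is a homeomorphism.** It maps each face $F$ into itself. By invariance of domain, $T(F^\circ)$ is open in the affine hull of $F$, so it lies in $F^\circ$. It equals $T(F)\cap F^\circ$, so it is also closed in $F^\circ$. Thus $T(F^\circ)=F^\circ$, and $T$ is a homeomorphism of $P$. By (2.3), the continuous functions $1-hp_i$ are positive on $P$.

**Step 2: invariant sets.** Put $S=T$ if $h>0$ and $S=T^{-1}$ if $h<0$. We claim that $f_F\circ S<f_F$ on $F^\circ\setminus\{c_F\}$. Since faces are polytopes with at most $m$ inequalities, it is enough to treat $F=P$. We have
$$f(Tx)-f(x)=\sum_i\ln(1-hp_i),$$
and $p\neq0$ when $x\ne c_P$.

For $h>0$ this sum is at most $-h\sum p_i=-h|p|^2<0$. For $h<0$ we use $\ln(1+u)\ge u-u^2/(2\min(1,1+u))$ and (2.2). The sum is then at least
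$$|h|\sum_ip_i^2\Big(1-\frac{|h|}{2\min(1,1+|h|p_i)}\Big).$$
This is positive, because $|h|<2$ and $2(1+|h|p_i)-|h|=2+|h|q_i>0$. The claim follows.

On a nonempty compact $S$-invariant subset of $F^\circ$, the minimum of $f_F$ can therefore only be attained at $c_F$. Since $c_F$ is the unique maximum point of $f_F$, the subset is $\{c_F\}$.

**Step 3: construction of $\Phi$.** On $\operatorname{Int}P$ let $R=(1-h)\,g\circ T-g$. By (2.3) and the first identity in (2.2),
$$R=-h\sum_i\frac{1-p_i}{s_i}\Big(\frac1{1-hp_i}-\frac1{1-h}\Big)a_i=\frac{h^2}{1-h}\sum_i\frac{(1-p_i)^2}{s_i(1-hp_i)}\,a_i .$$
By Lemma 3.1, $R$ extends continuously to $P$, although $g$ is unbounded. Define
$$E=\sum_{k\ge0}(1-h)^kR\circ T^k\quad(h>0),\qquad E=-\sum_{k\ge1}(1-h)^{-k}R\circ T^{-k}\quad(h<0).$$
The series converges uniformly, so $E$ is continuous on $P$. It satisfies $E-(1-h)E\circ T=R$. Hence
$$(1-h)(g+E)\circ T=g+E\quad\text{on }\operatorname{Int}P.$$

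Put $\Phi(x)=E(x)\cdot x$, using the action of Corollary 3.1. Then $\Phi$ is continuous and maps each $F^\circ$ into itself. The last equation gives $\Phi\circ T=\varphi^\tau\circ\Phi$ on the interior, and hence on $P$. For $h>0$ the series for $E$ telescopes to the stated formula.

In the coordinates $g$, the map $\Phi$ is a bounded continuous perturbation of the identity of $\mathbb R^n$. By Brouwer's theorem its image contains $\operatorname{Int}P$. The image is compact, so $\Phi$ is onto.

**Step 4: $\Phi$ is injective.** Suppose that $\Phi(x)=\Phi(x')$. Both points lie in the same $F^\circ$, and we may assume $\dim F\geq 1$. Put $x_k=S^kx$ and $x_k'=S^kx'$. Then
$$\Phi(x_k)=\Phi(x_k')=\varphi^{k|\tau|}(\Phi(x))\to c_G$$
for some face $G$ of $F$. The set $\Phi^{-1}(c_G)$ is a nonempty compact $S$-invariant subset of $G^\circ$, so it is $\{c_G\}$ by Step 2. Therefore $x_k$ and $x_k'$ both tend to $c_G$. With $y_k=g_F(x_k)$ and $y_k'=g_F(x_k')$ we obtain
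$$y_k-y_k'=\pi_F\big(E(x_k')-E(x_k)\big)\to0 .$$

Since $g_F^{-1}$ is Lipschitz, it maps the whole segment $[y_k,y_k']$ arbitrarily close to $c_G$ when $k$ is large. Apply Lemma 6.1 to the polytope $F$, and integrate the derivative along these segments. In a norm adapted to $\Theta$, and for either sign of $h$, we get
$$\|y_{k+1}-y_{k+1}'\|\ge\|y_k-y_k'\|\quad\text{for all large }k.$$
As these norms tend to zero, $y_k=y_k'$ for large $k$. Since $S$ is injective, $x=x'$.

Thus $\Phi$ is a continuous bijection of a compact space, hence a homeomorphism. ■

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, $T_h$ is topologically conjugate to the map of $P$ given in each simplex $\Delta$ by*
$$u_k\mapsto u_k+hu_k(1-u_k),\qquad 1\le k\le n.$$
*Two Newton maps satisfying these hypotheses, with steps of the same sign, are topologically conjugate if and only if their polytopes have isomorphic face lattices.*

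*Proof.* Consider $u\mapsto u+hu(1-u)$ and the time $\tau$ map of the logistic equation. Both are increasing homeomorphisms of $[0,1]$ which move all interior points in the direction given by the sign of $h$. Any two such maps are conjugate by an increasing homeomorphism. Apply it to every coordinate $u_k$, and use Theorems 4.1 and 6.1.

The second statement follows as in Corollary 4.1, since $F^\circ$ is the set of points whose backward $S$-orbit tends to $c_F$. ■

**Remark 6.1.** For $h>0$, the iterates of an interior point $x$ converge to the center of the optimal face for the cost vector $g(\Phi(x))$. In particular the basins of the vertices are carried by $g\circ\Phi$ onto the open normal cones.

## 7. The Admissible Steps

**Proposition 7.1.** *For $x\in\operatorname{Int}P$, the eigenvalues of $DN(x)$ are real and belong to $[-\sqrt{m/2},\sqrt m]$. If $m\ge129$, they are at most $\sqrt{(m-1)/2}$.*

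*Proof.* By (2.3), $DN$ is self-adjoint for the inner product defined by $H$. Its Rayleigh quotients are the numbers $\sum q_iv_i^2$, with $v$ a unit vector in $L_x$. The bound $\sqrt m$ follows from $|q|^2=m$.

For the other two bounds put $r=\varepsilon q$, in one of the two cases
$$\varepsilon=-1,\quad\theta=\sqrt{m/2};\qquad\qquad\varepsilon=1,\quad\theta=\sqrt{(m-1)/2}\ge8 .$$
In the second case we will use that some $q_i\le-1$. Indeed, otherwise all $p_i>0$, and $P$ contains the ray $x+\mathbb R_+N(x)$.

We must prove $\sum(\theta-r_i)v_i^2\ge0$, and (2.2) gives $\sum(r_i-\varepsilon)v_i=0$. The inequality is clear unless some $r_i$ exceeds $\theta$, say $r_1=\xi\theta$ with $\xi>1$. In both cases we then have $\xi^2+\rho^2=2$ for some $\rho\in[0,1)$, and $r_i\le\rho\theta$ for all $i\ge2$. Put $\kappa=1-\varepsilon/\theta$ and
$$w(t)=\frac{(t-\varepsilon)^2}{\theta-t}=\frac1\theta+(\kappa^2-1)t+\frac{\kappa^2t^2}{\theta-t}. \tag{7.1}$$
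The Cauchy–Schwarz inequality gives
$$(r_1-\varepsilon)^2v_1^2\le\Big(\sum_{i\ge2}w(r_i)\Big)\sum_{i\ge2}(\theta-r_i)v_i^2 .$$
So it suffices to prove $\sum_{i=1}^mw(r_i)\le0$. We will use the following consequence of $\xi^2+\rho^2=2$:
$$\frac{\xi^2}{\xi-1}-\frac{\rho^2}{1-\rho}=2+(\xi+\rho)+\frac2{\xi+\rho}\ge2+2\sqrt2. \tag{7.2}$$

*Case $\varepsilon=-1$.* Here $\sum_{i\ge2}r_i^2=\rho^2\theta^2$. So (7.2) gives $\sum_ir_i^2/(\theta-r_i)\le-(2+2\sqrt2)\theta$. Also
$$\sum_ir_i\le\xi\theta+\sqrt m\,\rho\theta\le2\theta+\sqrt2\,\theta^2.$$
Since $m=2\theta^2$ and $\kappa=1+1/\theta$, formula (7.1) yields
$$\sum_iw(r_i)\le2\theta+(\kappa^2-1)(2\theta+\sqrt2\,\theta^2)-(2+2\sqrt2)\kappa^2\theta=\sqrt2\,(2\theta+1-2\kappa^2\theta)<0 .$$

*Case $\varepsilon=1$.* Write $\sum_{r_i\le0}r_i^2=1+\alpha\theta^2$, so that $0\le\alpha\le\rho^2$. The squares of the positive $r_i$ with $i\ge2$ add up to $(\rho^2-\alpha)\theta^2$. We have
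$$w(t)\le\frac{(1+|t|)^2}{\theta}\le\frac{3/2+3t^2}{\theta}\quad(t\le0),\qquad w(t)\le\frac1\theta+\frac{\kappa^2t^2}{(1-\rho)\theta}\quad(0<t\le\rho\theta).$$
Since $\theta\ge8$, we have $3(1+\theta^{-2})\le4\kappa^2$. Summing over the $m-1=2\theta^2$ indices $i\ge2$ gives
$$\sum_{i\ge2}w(r_i)\le\kappa^2\theta\Big(4+4\alpha+\frac{\rho^2-\alpha}{1-\rho}\Big).$$
On the other hand $r_1-1\ge\kappa r_1$, so $-w(r_1)\ge\kappa^2\theta\,\xi^2/(\xi-1)$.

It remains to bound the parenthesis by $\xi^2/(\xi-1)$. It is affine in $\alpha$, so we only check the two endpoints. For $\alpha=0$ use (7.2). For $\alpha=\rho^2$ put $\delta=\xi-1$ and note that
$$\xi^2-4(\xi-1)(3-\xi^2)=(1-3\delta)^2+4\delta^3>0. \qquad ■$$

**Theorem 7.1.** *Suppose that one of the following holds:*

- $-\sqrt{2/m}<h<0$;
- $0<h<1/\sqrt m$;
- *$m\ge129$ and $0<h<\sqrt{2/(m-1)}$.*

*Then, for every polytope with $m$ inequalities, $T_h$ satisfies the hypotheses of Theorem 6.1. In particular it is topologically conjugate to $\varphi^{-\ln(1-h)}$.*

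*Proof.* Since $m\ge2$, in all three cases $|h|<1$ and $|h|\sqrt m<2$. We have $1-hp_i=1-h(1+q_i)/2$. On $P$ this is at least $1-|h|\sqrt m/2$ if $h<0$, and at least $1-h(1+\sqrt m)/2$ if $h>0$. These numbers are positive.

By (2.3), $T_h$ maps each $F^\circ$ into itself. This restriction is proper, because $T_h$ is continuous on $F$ and maps its relative boundary into itself.

A face of positive dimension can be described by exactly $m$ inequalities, by adding copies of $0\ge-1$. This does not change $N_F$. By Proposition 7.1, the eigenvalues of $\mathrm{Id}-hDN_F$ are positive. So $T_h$ is a proper local diffeomorphism of $F^\circ$, hence a covering map. As $F^\circ$ is convex, $T_h$ is bijective on it. ■

## 8. Examples

Consider first the trapezoids
$$\{x_1\ge0,\ \ 0\le x_2\le1,\ \ x_1+x_2\le t\},\qquad t>1.$$
They are pairwise affinely inequivalent, since the ratio of the parallel sides varies. They have the same normal fan, so their Newton flows are analytically conjugate. These flows are bi-Lipschitz conjugate to the Newton flow of the square, but not $C^1$ conjugate to it.

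The second example shows that Theorem 7.1 is sharp, already in dimension four.

**Proposition 8.1.** *Let $m\ge6$, and suppose that $h<-\sqrt{2/m}$ or $h>\sqrt{2/(m-1)}$. Then there is an irredundantly described polytope in $\mathbb R^4$, with $m$ facets, on which $T_h$ is not injective.*

*Proof.* Let $l\ge5$ and $r=\pm\sqrt{l/2}$. Let $\omega_3,\dots,\omega_l$ be the vertices of a regular polygon centered at $0\in\mathbb R^2$. For $(x_1,x_2,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$ put
$$s_{1,2}=1\pm x_1+\tfrac{1+r}2\,x_2,\qquad s_j=1+\tfrac12x_2+\langle\omega_j,z\rangle\quad(3\le j\le l).$$
At the origin all the $s_i$ equal $1$. Let $\bar q=(r,r,0,\dots,0)$. The vector $(e+\bar q)/2$ is the second column of $A$. The vector $e-\bar q$ is orthogonal to all four columns, because $2r^2=l$ and $\sum\omega_j=0$. Hence $q=\bar q$ at the origin.

The system is symmetric under $x_1\mapsto-x_1$. So the $x_1$-axis is an eigendirection of $DN(0)$, and by (2.3) its eigenvalue is $r$.

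If $h<0$, take $l=m$ and $r=-\sqrt{m/2}$. The inequalities define a compact set, because $r<-1$.

If $h>0$, take $l=m-1$ and $r=\sqrt{(m-1)/2}$, and add the inequality $1-\delta x_2\ge0$ with $\delta>0$. This makes the set compact and keeps the symmetry. The eigenvalue tends to $r$ as $\delta\to0$.

The slice $x_2=0$ shows that none of the first $l$ inequalities is redundant. The added one is needed for compactness. In both cases $hr>1$. So, taking $\delta$ small in the second case, the first coordinate of $T_h$ is negative at $(t,0,0)$ for small $t>0$.

That coordinate is positive at any vertex with $x_1>0$, since vertices are fixed. It therefore vanishes at some point of $P$ with $x_1>0$. This point and its mirror image have the same image under $T_h$. ■
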